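\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{teo}{Theorem}
\newtheorem{defin}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{The Number of Efficient Partitions Needed to Bound the $\alpha$-Optimal Value for All Claims}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many efficient partitions a two-sided inequality for the $\alpha$-optimal partition value of $n$ nonatomic probability measures must use, if its sides are to be within a factor $\rho$ for all measures and all claims $\alpha$. For weights fixed in advance and $1+\eps\le\rho\le c\sqrt n$, the answer is $(2\rho)^{\Theta(\sqrt n/\rho)}$, with constants depending only on $\eps$. Bounds based on convex hulls need $\exp(\Omega(n/\rho^2))$ partitions. If a second list of weights may depend on the outcome of the first, $\exp(O((\sqrt n/\rho)^{2/3}\log^{4/3}n))$ partitions suffice. We count partitions, not running time.
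\end{abstract}

\section{Introduction}

Let $N=\{1,\ldots,n\}$, $n\ge2$. A \emph{profile} is a family $\{\mu_i\}_{i\in N}$ of nonatomic probability measures on a measurable space $(C,\mathcal C)$. We write $f_i$ for the density of $\mu_i$ with respect to a finite dominating measure $\eta$, and $\Delta_{n-1}$ for the unit simplex of $\mathbb R^n$. The partition range
$$\mathcal R=\{(\mu_1(A_1),\ldots,\mu_n(A_n)):(A_1,\ldots,A_n)\text{ a measurable partition of }C\}$$
is compact and convex (see Dubins and Spanier \cite{ds61}).

\begin{defin}
For $\alpha\in\operatorname{int}\Delta_{n-1}$, the $\alpha$-optimal value is
$$v^\alpha=\max_{u\in\mathcal R}\,\min_{i\in N}u_i/\alpha_i .$$
For $\beta\in\Delta_{n-1}$, an efficient value vector (EVV) with weights $\beta$ is a point $u^\beta\in\mathcal R$ that maximizes $\sum_i\beta_iu_i$.
\end{defin}

In the language of fair division, $v^\alpha$ is the largest common multiple of their claims $\alpha_i$ that $n$ agents can obtain from the cake $C$. An EVV is much easier to find: each point goes to an agent with the largest $\beta_if_i$. It reveals the value
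$$h(\beta)=\max_{u\in\mathcal R}\sum_{i\in N}\beta_iu_i=\int_C\max_{i\in N}\beta_if_i\,d\eta ,$$
which we consider for all $\beta\in\mathbb R^n_+$. By the minimax theorem,
\begin{equation}\label{dual}
v^\alpha=\min_{\beta\ge0,\ \beta\neq0}\frac{h(\beta)}{\sum_i\alpha_i\beta_i}.
\end{equation}
Finite measures with known totals reduce to this setting after rescaling the measures and the claims.

Elton, Hill and Kertz \cite{ehk86} and Legut \cite{l88} bounded the optimal value from both sides by means of the single EVV with equal weights. Dall'Aglio and Di Luca \cite{dd13} used several EVVs, with the convex hull giving the lower bound and the supporting hyperplanes the upper one. For one given $\alpha$ the weights can be steered towards the optimum \cite{dd11}. We study how accurate such an inequality can be when the EVVs are computed once and must then serve every $\alpha$.

\begin{defin}
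A list $\beta^1,\ldots,\beta^m\in\Delta_{n-1}$ guarantees the ratio $\rho$ if there is a number $L^\alpha$, depending only on $\alpha$ and on the EVVs $u^{\beta^1},\ldots,u^{\beta^m}$, such that
$$L^\alpha\le v^\alpha\le\rho L^\alpha$$
for every profile, every choice of these EVVs and every $\alpha\in\operatorname{int}\Delta_{n-1}$. The length of a shortest such list is denoted by $m_n(\rho)$.
\end{defin}

We determine $\log m_n(\rho)$ up to a constant factor for $1+\eps\le\rho\le c\sqrt n$ (Theorem \ref{main}). In particular, any fixed accuracy takes $2^{\Theta(\sqrt n)}$ EVVs, while the convex hull needs $2^{\Omega(n)}$ of them (Proposition \ref{hull}). We then show that one adjustment of the weights, still made without knowledge of $\alpha$, lowers the number to $\exp(O(n^{1/3}\log^{4/3}n))$ (Theorem \ref{two}).

The gain over convexity comes from the fact that $h(\beta)$ is the measure of a union of sets. Linial and Nisan \cite{ln90} showed that the unions of at most $k$ out of $n$ sets determine the whole union within a factor $O(1+n/k^2)$, and within $1+\eps$ once $k$ is of order $\sqrt n\log(1/\eps)$. This leads to lists of length $n^{O(\sqrt{n/\rho})}$. Chierichetti et al.\ \cite{cgkpt24} found the same threshold $k=\Theta(\sqrt n)$ for random utility models. Shorter lists require large unions as well, and Lemma \ref{key} shows how to use them. On approximating set functions everywhere, see also Goemans et al.\ \cite{ghim09}, who reach the factor $O(\sqrt n\log n)$ for monotone submodular functions with polynomially many adaptive queries, and Feldman and Kothari \cite{fk14}.

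Three ingredients are borrowed. The use of Chebyshev polynomials follows \cite{ln90}. The lower bound on $m_n(\rho)$ adapts Sherstov's pattern matrix method \cite{s11} (see also Razborov \cite{r03}) and the dual polynomial of \v Spalek \cite{s08}. The two-round scheme removes heavy elements before applying a polynomial, as Diakonikolas, Kane and Ren \cite{dkr25} do to learn disjunctions agnostically in time $2^{\tilde O(n^{1/3})}$; we do this with a greedy fingerprint in the manner of Kleitman and Winston \cite{kw82}.

\section{The main result}

\begin{teo}\label{main}
There are a constant $c>0$ and, for each $\eps\in(0,1]$, a constant $K_\eps$ such that
\begin{enumerate}[(i)]
\item $m_n(\rho)\le(2\rho)^{K_\eps\sqrt n/\rho}$ whenever $1+\eps\le\rho\le\sqrt n$;
\item $m_n(\rho)\ge(2\rho)^{c\sqrt n/\rho}$ whenever $1\le\rho\le c\sqrt n$.
\end{enumerate}
\end{teo}

Part (i) rests on two lemmas. A \emph{coverage function} on a finite nonempty set $V$ is a function
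$$F(S)=\sum_{T:\,T\cap S\neq\emptyset}\lambda(T),\qquad S\subseteq V,$$
where $\lambda(T)\ge0$ for each nonempty $T\subseteq V$. If $\{E_a\}_{a\in V}$ are sets of finite measure, then the measure of $\bigcup_{a\in S}E_a$ has this form. We put
$$M(F)=\sum_{a\in V}F(\{a\})=\sum_T|T|\lambda(T).$$

\begin{lem}\label{key}
Let $r\ge s\ge1$ be real and let $k$ be an odd positive integer. There is a family $\mathcal U$ of $O\big(|V|s^4(20r/s)^{2k}\big)$ subsets of $V$ with the following property. For every coverage function $F$ on $V$ and every $S$ with $|S|\le r$, the values $F(U)$, $U\in\mathcal U$, determine a number $G(S)\ge0$ such that
\begin{equation}\label{keyineq}
G(S)\le F(S)\le\kappa\,G(S)+\frac{2M(F)}{s}.
\end{equation}
Here $\kappa=\kappa(k,s)$ satisfies, for an absolute constant $K_0\ge1$ and all $\eps\in(0,1]$,
\begin{equation}\label{kappa}
\kappa\le2+\frac{1024\,s}{k^2},\qquad\text{and}\qquad
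\kappa\le1+\eps\ \text{ if }\ k\ge K_0\sqrt s\,\log\frac2\eps .
\end{equation}
\end{lem}

\begin{proof}
Take $P(X)=\sum_{j=1}^k\gamma_jX^j$ and $\tau$ from Lemma \ref{cheb} in the Appendix, and set
$$\kappa=\frac{\tau+1}{(\tau-1)(1-4^{-k})}.$$
Then \eqref{kappa} follows from part (d) of that lemma. We build a random approximation of $\one[T\cap S\ne\emptyset]$ from sets that do not depend on $S$. It applies $P$ to an estimate of $|T\cap S|$, and it suppresses the large sets $T$, on which $P$ is not under control.

Draw random subsets $B_1,\ldots,B_k,D_1,\ldots,D_{2k}$ of $V$. Each element is left out of $B_i$ with probability $e^{-1/r}$ and out of $D_i$ with probability $e^{-1/(16s)}$, all independently. Fix $S$ with $|S|\le r$ and a nonempty $T$, and write $x=|T\cap S|$, $y=|T|$. The variables
$$Z_i=r\left(e^{|S|/r}\,\one[B_i\cap S=\emptyset]-1\right)\one[B_i\cap T=\emptyset]$$
satisfy $|Z_i|\le2r$. Their common mean is $X=r\big(e^{-(y-x)/r}-e^{-y/r}\big)$, and so
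\begin{equation}\label{proxy}
xe^{-y/r}\le X\le x .
\end{equation}
Let $W$ be the indicator of the event that at least $k$ of the sets $D_i$ miss $T$. Each of them misses $T$ with probability $q=e^{-y/(16s)}$. Since $\binom{2k}{k}\le4^k$,
\begin{equation}\label{filter}
\E W\le(4q)^k\le\Big(\frac{64s}{y}\Big)^k,\qquad
1-\E W\le\big(4(1-q)\big)^k\le\Big(\frac{y}{4s}\Big)^k .
\end{equation}
Define
$$g(S,T)=W\sum_{j=1}^k\gamma_jZ_1\cdots Z_j .$$
By independence, its mean is $\bar g(S,T)=P(X)\,\E W$. From \eqref{proxy}, \eqref{filter} and Lemma \ref{cheb}(a),(b) we obtain three facts:
\begin{itemize}
\item $\bar g=0$ if $x=0$;
\item $0\le\bar g\le1$ in all cases, because $X\le y$;
\item $\bar g\ge1/\kappa$ if $x\ge1$ and $y\le s$, because then $1/3\le X\le s$.
\end{itemize}
Write $M=M(F)$. The sets with $|T|>s$ have total weight at most $M/s$. Hence $\Gamma=\sum_T\lambda(T)\bar g(S,T)$ satisfies
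\begin{equation}\label{gamma}
0\le\Gamma\le F(S)\le\kappa\Gamma+M/s .
\end{equation}

Next we replace the mean by a finite average. By Lemma \ref{cheb}(c), $|g|\le A:=(7r/s)^k$. Put $\delta=1/(2\kappa s)$ and let $\hat g$ be the average of $g$ over $t=\lceil5|V|A^2/\delta^2\rceil$ independent draws. Hoeffding's inequality gives $|\hat g(S,T)-\bar g(S,T)|>\delta$ with probability at most $2\exp(-t\delta^2/(2A^2))<4^{-|V|}$. We can therefore fix the draws so that $|\hat g-\bar g|\le\delta$ for all the pairs $(S,T)$.

Let $\mathcal U$ consist of $V$, the singletons and, for each draw, the $8^k$ unions of subfamilies of its $3k$ sets. As $\kappa=O(s)$, this family has the stated size. For fixed $S$, the value of $g$ in one draw is a multilinear polynomial in the indicators $\one[B_i\cap T=\emptyset]$ and $\one[D_i\cap T=\emptyset]$. So $\hat g(S,\cdot)$ is a known linear combination of the functions $\one[U\cap T=\emptyset]$, $U\in\mathcal U$. Since
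$$\sum_T\lambda(T)\one[U\cap T=\emptyset]=F(V)-F(U),$$
the values of $F$ on $\mathcal U$ determine
$$G(S)=\max\Big\{0,\ \sum_T\lambda(T)\hat g(S,T)-\delta M\Big\}.$$
Finally, $\sum_T\lambda(T)\le M$ gives $\Gamma-2\delta M\le G(S)\le\Gamma$, and \eqref{keyineq} follows from \eqref{gamma}.
\end{proof}

To pass from partitions to coverage functions, fix $\theta\in(0,1]$. Let $\Lambda=\lceil\log_{1+\theta}(n/\theta)\rceil$ and $V=N\times\{0,\ldots,\Lambda\}$. For $S\subseteq V$ let $\beta^S_i$ be the largest $(1+\theta)^{-l}$ with $(i,l)\in S$, or $0$ if there is none, and put
\begin{equation}\label{Fdef}
F(S)=h(\beta^S).
\end{equation}
This is the measure, in $C\times\mathbb R_+$, of the union of the regions under the graphs of $(1+\theta)^{-l}f_i$, $(i,l)\in S$. Thus $F$ is a coverage function with $M(F)\le2n/\theta$, and each of its values is given by one EVV. Call $S$ \emph{admissible} if $|S|\le n$ and $S$ contains some $(i,0)$. In that case $F(S)\ge1$.

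\begin{lem}\label{reduce}
Suppose that $F^-(S)\le F(S)\le\rho_0F^-(S)$ for all admissible $S$. Then the numbers $F^-(S)$ determine, for every $\alpha$, a number $L^\alpha$ with $L^\alpha\le v^\alpha\le(1+2\theta)\rho_0L^\alpha$.
\end{lem}

\begin{proof}
Let $\beta\ge0$ with $\max_i\beta_i=1$. Round each $\beta_i$ down to the nearest element of $\{0\}\cup\{(1+\theta)^{-l}:0\le l\le\Lambda\}$. This gives an admissible $S=S(\beta)$ with $\beta^S_i\le\beta_i\le(1+\theta)\beta_i^S+\theta/n$. The function $h$ is monotone and sublinear, and $h(1,\ldots,1)\le n$. Hence
$$F(S)\le h(\beta)\le(1+\theta)F(S)+\theta\le(1+2\theta)F(S).$$
By \eqref{dual} we may take $L^\alpha=\inf_\beta F^-(S(\beta))/\sum_i\alpha_i\beta_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We begin with (i). Apply Lemma \ref{key} to \eqref{Fdef} with $r\ge n$. The list consists of the normalized vectors $\beta^U$ for the nonempty $U\in\mathcal U$. With $F^-=\max\{G,1\}$, Lemma \ref{reduce} shows that it guarantees the ratio
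\begin{equation}\label{ratio}
(1+2\theta)\Big(\kappa+\frac{4n}{\theta s}\Big).
\end{equation}
If $\rho\le36$, take $\theta=\eps/8$, $r=s=4n/\theta^2$ and the least odd $k\ge K_0\sqrt s\log(2/\theta)$. Then \eqref{ratio} is at most $(1+2\theta)^2\le1+\eps$, and $\log|\mathcal U|=O(\sqrt n)$ with a constant depending on $\eps$.

If $\rho>36$, write $y=\sqrt n/\rho\ge1$. Take $\theta=1$, $r=n$, $s=36n/\rho$ and the least odd $k\ge576y$. Then \eqref{ratio} is at most $6+\rho/3+\rho/3\le\rho$, and $|\mathcal U|=O(n^6\rho^{2k})$. Since $n=\rho^2y^2\le(2\rho)^{2y}$, this is $(2\rho)^{O(y)}$.

We turn to (ii). Fix a list $\beta^1,\ldots,\beta^m$ and put
$$y=\frac{\sqrt n}{\rho},\qquad b=\lceil14\rho\rceil,\qquad t=\Big\lfloor\frac n{2b}\Big\rfloor,\qquad d=\Big\lfloor\sqrt{\frac t{7b}}\Big\rfloor .$$
If $c$ is small, then $y$ is large and $d\ge y/160$. We show that the list does not guarantee the ratio $\rho$ when
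\begin{equation}\label{short}
4n(m+1)\le b^{d-1}.
\end{equation}
This is enough. Indeed $n\le b^2y^2$, so the failure of \eqref{short} gives $m+1>b^{d-3}/(4y^2)$, and hence $m\ge b^{y/200}$ for large $y$.

Label $2tb$ of the agents by the triples $(j,p,\sigma)$ with $1\le j\le t$, $1\le p\le b$ and $\sigma=\pm1$. Let $\Omega$ be the collection of the sets
$$T=\{(j,p_j,\sigma_j):1\le j\le t\},$$
with the uniform probability measure and its inner product. Choose numbers $c_{iT}\in[1,2]$ for $i\in T$, and $c_{iT}\in(0,1/b]$ for $i\in N\setminus T$. By avoiding finitely many hyperplanes we can ensure that $\beta^l_ic_{iT}$ has a unique maximizer $i(l,T)$ for all $l$ and $T$. Let $\mathcal L$ be the span of the functions
$$T\mapsto c_{iT},\qquad T\mapsto c_{iT}\,\one[i=i(l,T)]\qquad(i\in N,\ 1\le l\le m).$$
Its dimension is at most $n(m+1)$. Let $\Pi$ be the orthogonal projection onto $\mathcal L$.

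For a sign matrix $\xi\in\{\pm1\}^{t\times b}$, let $S_\xi$ be the set of the $tb$ agents $(j,p,\xi_{jp})$. Take the distributions $\pi,\pi'$ of Lemma \ref{moments} with $D=7b$. They are supported in $\{0,\ldots,t\}$. Define a distribution $\pi_\xi$ on $\Omega$ as follows. Draw $X$ from $\pi$ and then a uniform $z\in\{\pm1\}^t$ with exactly $X$ entries $+1$. Independently draw uniform $p_1,\ldots,p_t$, and set $\sigma_j=z_j\xi_{jp_j}$. Define $\pi'_\xi$ from $\pi'$ in the same way. As $|T\cap S_\xi|=X$,
\begin{equation}\label{hit}
\pi_\xi(T\cap S_\xi\ne\emptyset)\le\frac1b,\qquad
\pi'_\xi(T\cap S_\xi\ne\emptyset)=1,\qquad
\pi_\xi(i\in T)\le\frac1b\quad(i\in N).
\end{equation}

We claim that for some $\xi$ the space $\mathcal L$ barely distinguishes these two distributions. For $I\subseteq\{1,\ldots,t\}$ let $a_I$ be the mean of $\prod_{j\in I}z_j$ under $\pi'$ minus its mean under $\pi$. Then $|a_I|\le2$. Moreover $a_I=0$ for $|I|\le d$, because the conditional mean given $X$ is a polynomial in $X$ of degree at most $|I|$. The Fourier expansion in $z$ shows that the density $\varphi_\xi=|\Omega|(\pi'_\xi-\pi_\xi)$ equals
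$$\varphi_\xi(p,\sigma)=\sum_{|I|>d}a_I\prod_{j\in I}\sigma_j\xi_{jp_j}.$$
For a function $g$ on $\Omega$, let $g_I(p_I)$ be the conditional mean of $g\prod_{j\in I}\sigma_j$ given $p_I=(p_j)_{j\in I}$. Then
$$\langle\varphi_\xi,g\rangle=\sum_{|I|>d}a_I\,b^{-|I|}\sum_{p_I}g_I(p_I)\prod_{j\in I}\xi_{jp_j}.$$
The monomials in $\xi$ appearing here are distinct, hence orthonormal for uniform $\xi$. By Jensen's inequality and Parseval's identity,
$$\E_\xi\langle\varphi_\xi,g\rangle^2=\sum_{|I|>d}a_I^2\,b^{-|I|}\,\E_{p_I}g_I(p_I)^2\le4b^{-d-1}\|g\|_2^2 .$$
Summing over an orthonormal basis of $\mathcal L$ and using \eqref{short}, we find $\E_\xi\|\Pi\varphi_\xi\|_2^2\le b^{-2}$. Fix $\xi$ with $\|\Pi\varphi_\xi\|_2\le1/b$, and write $S=S_\xi$.

We now remove the remaining discrepancy. The function $\zeta=b\,\Pi\varphi_\xi/|\Omega|$ satisfies $\sum_T|\zeta(T)|\le1$. Put
$$\nu=b\pi_\xi+\zeta^+,\qquad\nu'=b\pi'_\xi+\zeta^- .$$
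Both are nonnegative, and $\nu'-\nu=b(\varphi_\xi-\Pi\varphi_\xi)/|\Omega|$ is orthogonal to $\mathcal L$. In particular $w_i=\sum_T\nu(T)c_{iT}$ does not change when $\nu'$ replaces $\nu$. By \eqref{hit}, $w_i\le4+(b+1)/b\le6$.

Let $C$ be a disjoint union of unit intervals $C_0$ and $C_T$, $T\in\Omega$. In the first profile, agent $i$ has density $\nu(T)c_{iT}/7$ on $C_T$ and $(7-w_i)/7$ on $C_0$. In the second, $\nu'$ replaces $\nu$. All these are probability densities. For the weights $\beta^l$, a maximizing partition gives almost all of $C_T$ to $i(l,T)$, unless $C_T$ is worthless to everyone. By orthogonality, each agent obtains the same value from the intervals $C_T$ in both profiles. On $C_0$ the profiles agree. So they have the same EVVs for every $\beta^l$.

Let $\alpha$ spread mass $1-\delta$ evenly over $S$ and mass $\delta$ over $N\setminus S$. For the first profile, apply \eqref{dual} with $\beta$ the indicator of $S$. By \eqref{hit},
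$$7(1-\delta)v^\alpha\le2\nu(T\cap S\neq\emptyset)+\frac{b+1}{b}+7\le13 .$$
In the second profile, divide each $C_T$ with $T\cap S\ne\emptyset$ equally among $T\cap S$, and divide $C_0$ equally among $N\setminus S$. Under $\pi'_\xi$ the mean of $\one[i\in T]/|T\cap S|$ is $1/|S|$ for each $i\in S$. Every such agent therefore receives at least $b/(7|S|)$, and every other agent at least $1/(7n)$. For small $\delta$ this gives $7(1-\delta)v^\alpha\ge b$. The two values differ by a factor of at least $b/13>\rho$, so no $L^\alpha$ can serve both profiles.
\end{proof}

\begin{rem}
Part (i) uses only the numbers $h(\beta^l)$. Part (ii) does not depend on how ties are broken, and it survives, with a smaller $c$, if every agent evaluates every piece of each partition. For this it suffices to add the functions $c_{iT}\one[j=i(l,T)]$ to $\mathcal L$, whose dimension is then at most $n^2m+n$.
\end{rem}

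\begin{cor}
For some constant $a$, a list of at most $n^a$ weights guarantees the ratio $\sqrt n$. For every constant $a$, the ratio guaranteed by such a list is $\Omega(\sqrt n)$.
\end{cor}

\begin{proof}
The first claim is (i) with $\rho=\sqrt n$. For the second, let $y=\sqrt n/\rho\ge1/c$. Then (ii) gives $cy\log(2\rho)\le2a(\log\rho+\log y)$, so $y$ is bounded in terms of $a$.
\end{proof}

The lower bound of \cite[Theorem 1]{dd13} is attained at a convex combination of EVVs. Bounds of that kind need many more partitions, even when these are chosen with full knowledge of the measures.

\begin{prop}\label{hull}
Let $1\le\rho\le n/5$. There is a profile with the following property. If $u^1,\ldots,u^m\in\mathcal R$ and, for every $\alpha$, some convex combination $u$ of these points has $\min_iu_i/\alpha_i\ge v^\alpha/\rho$, then $m\ge\exp(n/(20\rho^2))$.
\end{prop}

\begin{proof}
Put $g=\lceil4\rho\rceil$ and split the agents into $q=\lfloor n/g\rfloor\ge n/(10\rho)$ groups of at least $g$ members. Each group has its own interval, on which the measures of its members are uniform. Form $S$ by choosing one member of each group at random. The coordinates of a point $u\in\mathcal R$ sum to at most $1$ in each group, so $\E\exp(\sum_{i\in S}u_i)\le(1+2/g)^q$. Hence some $S$ has $\sum_{i\in S}u^l_i\le2q/g+\log m$ for all $l$, and the same bound holds for convex combinations. Let $\alpha$ tend to the uniform distribution on $S$. Then $v^\alpha\to q$, and we obtain $\log m\ge q/\rho-2q/g\ge q/(2\rho)$.
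\end{proof}

\section{Improving the bounds}

The profiles in Theorem \ref{main}(ii) were built against a list known in advance. We now allow \emph{two rounds}: the first list is fixed, and the second may depend on the EVVs of the first. Neither list depends on $\alpha$, and the guaranteed ratio is defined as before.

\begin{teo}\label{two}
For each $\eps\in(0,1]$ there is a constant $K_\eps$ such that, whenever $1+\eps\le\rho\le\sqrt n$, the ratio $\rho$ can be guaranteed in two rounds with at most
$$\exp\Big(K_\eps\,\big(\sqrt n/\rho\big)^{2/3}\log^{4/3}n\Big)$$
EVVs.
\end{teo}

The first round serves to reduce the term $M(F)$ in \eqref{keyineq}. We describe it for an arbitrary coverage function.

\begin{prop}\label{twocov}
Let $F$ be a coverage function on $V$, $|V|\ge2$, let $s\ge1$ and let $k$ be an odd positive integer. From $(|V|+s)^{O(k)}$ values of $F$, requested in two rounds, one obtains for all $S\subseteq V$ numbers $F^-(S)$ with
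\begin{equation}\label{twoineq}
F^-(S)\le F(S)\le\max\Big\{\kappa(k,s),\,1+\frac{2|V|}{ks}\Big\}\,F^-(S).
\end{equation}
\end{prop}

\begin{proof}
In the first round, evaluate $F$ on all sets with at most $k+1$ elements. For each $Q$ with $|Q|=k$ this determines
$$Y_Q=\{a\in V:\ F(Q\cup\{a\})-F(Q)\le F(Q)/k\}.$$
Consider
$$F_Q(U)=F\big(Q\cup(U\cap Y_Q)\big)-F(Q).$$
This is the coverage function obtained by discarding the sets $T$ that meet $Q$ and intersecting the others with $Y_Q$. By construction, $M(F_Q)\le|V|F(Q)/k$. In the second round, evaluate every $F_Q$ on the family $\mathcal U$ of Lemma \ref{key}, with $r=\max\{|V|,s\}$. The number of values is as stated.

If $|S|\le k$, then $F(S)$ is known. Otherwise build $Q\subseteq S$ in $k$ steps, each time adding a new element of $S$ that increases $F$ the most. This uses only first-round values. The increase due to a given element can only shrink as $Q$ grows. So the last increase is at most $F(Q)/k$, and no element of $S$ offers a larger one afterwards. Thus $S\subseteq Y_Q$ and $F(S)=F(Q)+F_Q(S)$. If $G_Q$ is the estimate of Lemma \ref{key} for $F_Q$, then
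$$F(Q)+G_Q(S)\le F(S)\le\Big(1+\frac{2|V|}{ks}\Big)F(Q)+\kappa\,G_Q(S).$$
We take $F^-(S)=F(Q)+G_Q(S)$.
\end{proof}

\begin{cor}\label{cov}
Let $\eps\in(0,1]$. A coverage function on $V$, $|V|\ge2$, is determined on all sets, within a factor $1+\eps$, by
$$\exp\Big(O\big((|V|/\eps)^{1/3}\log^{5/3}(|V|/\eps)\big)\Big)$$
of its exact values, requested in two rounds.
\end{cor}

\begin{proof}
Take $s=\big(2|V|/(\eps\log(2/\eps))\big)^{2/3}\ge1$ and the least odd $k\ge K_0\sqrt s\log(2/\eps)$. Then $ks\ge2|V|/\eps$, so by \eqref{kappa} the factor in \eqref{twoineq} is at most $1+\eps$. Moreover $k=O\big((|V|/\eps)^{1/3}\log^{2/3}(2/\eps)\big)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{two}]
We use the function \eqref{Fdef}, for which $|V|=O(n\log n)$ when $\theta$ is fixed. If $\rho\le12$, take $\theta=\eps/8$ and apply Corollary \ref{cov} with accuracy $\theta$. By Lemma \ref{reduce} the ratio is at most $(1+2\theta)(1+\theta)\le1+\eps$, and the number of EVVs is $\exp(O(n^{1/3}\log^{4/3}n))$: for fixed $\theta$, the proof of the corollary uses $|V|^{O(k)}$ values with $k=O(|V|^{1/3})$.

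If $\rho>12$, take $\theta=1$ and $s=\sqrt{k|V|}$ in Proposition \ref{twocov}. By \eqref{kappa} and Lemma \ref{reduce} the ratio is at most $6+3072\sqrt{|V|/k^3}$. As $|V|\ge\rho^2$, this is at most $\rho$ for some odd $k=O((|V|/\rho^2)^{1/3})$. The number of EVVs is $n^{O(k)}$, as required.
\end{proof}

\begin{rem}
Theorems \ref{main}(i) and \ref{two} approximate $h$ at every $\beta$. The coalitional maxmin values of \cite{dd11} are given by \eqref{dual} with $\beta$ restricted to be constant on each coalition and the coalition weights in place of the claims. The same EVVs therefore bound these values, with the same ratio, for all coalition structures and all positive weights at once.
\end{rem}

\begin{rem}
In a random utility model on $n$ alternatives, the probability that some member of $S$ is ranked above a fixed alternative $i\notin S$ is a coverage function of $S$. It equals one minus the probability that $i$ is chosen from $S\cup\{i\}$. By Corollary \ref{cov}, the exact choice probabilities on $2^{\tilde O(n^{1/3})}$ sets determine those on all sets to any fixed additive accuracy. The best earlier bound we know of, for these models and for coverage functions, is $n^{O(\sqrt n)}$ \cite{cgkpt24,ln90}. We do not know whether the exponent $1/3$ is optimal, either for two rounds or for more.
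\end{rem}

\section*{Appendix}

The two lemmas below are variants of constructions in \cite{ln90} and \cite{s08}. We prove them in the form used above.

\begin{lem}\label{cheb}
Let $s\ge1$ and let $k$ be an odd positive integer. There are a polynomial $P(X)=\sum_{j=1}^k\gamma_jX^j$ and a number $\tau>1$ such that
\begin{enumerate}[(a)]
\item $P(X)\ge(\tau-1)/(\tau+1)$ for $1/3\le X\le s$;
\item $0\le P(X)\le\max\{1,(X/(64s))^k\}$ for $X\ge0$;
\item $\sum_j|\gamma_j|(2r)^j\le(7r/s)^k$ for $r\ge s$;
\item $\tau\ge1+k^2/(384s)$ and $\tau\ge\frac12\,2^{k/\sqrt{192s}}$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\mathcal T_k$ be the Chebyshev polynomial of degree $k$, and set
$$z(X)=1+\frac{1/3-X}{128s},\qquad\tau=\mathcal T_k(z(0)),\qquad P(X)=\frac{\tau-\mathcal T_k(z(X))}{\tau+1}.$$
Then $P(0)=0$. For $0\le X\le1/3$ we have $1\le\mathcal T_k(z)\le\tau$, so $0\le P\le1$. Where $|z|\le1$, which includes $1/3\le X\le s$, we have $(\tau-1)/(\tau+1)\le P\le1$. Where $z<-1$, the oddness of $k$ gives $1\le P\le\mathcal T_k(|z|)\le(2|z|)^k\le(X/(64s))^k$. This proves (a) and (b).

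The roots $z_i$ of $\mathcal T_k$ lie in $(-1,1)$, and
$$\mathcal T_k(z(X))=2^{k-1}\prod_{i=1}^k\Big(z(0)-z_i-\frac{X}{128s}\Big).$$
So the sum in (c) is at most $(6+r/(32s))^k\le(7r/s)^k$. Part (d) follows from $\mathcal T_k(1+a)\ge1+k^2a$ and $\mathcal T_k(1+a)\ge\frac12(1+\sqrt{2a})^k$, with $a=1/(384s)$.
\end{proof}

\begin{lem}\label{moments}
For integers $D\ge2$ and $d\ge1$ there are probability distributions $\pi,\pi'$ on $\{0,\ldots,Dd^2\}$ with the same first $d$ moments, such that $\pi(X>0)\le7/D$ and $\pi'(X>0)=1$.
\end{lem}

\begin{proof}
On the $d+2$ nodes $0,1,D,4D,\ldots,d^2D$, let $\psi(x)$ be proportional to $1/\prod_{x'\ne x}(x-x')$, with $\psi(0)=1$. These are the weights of a divided difference, so $\sum_x\psi(x)x^j=0$ for $0\le j\le d$. Their signs alternate, so $\psi(1)<0$. For $1\le j\le d$,
$$|\psi(Dj^2)|=\frac1{Dj^2-1}\prod_{\substack{1\le i\le d\\ i\ne j}}\frac{i^2}{|i^2-j^2|}
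=\frac1{Dj^2-1}\cdot\frac{2(d!)^2}{(d-j)!\,(d+j)!}\le\frac4{Dj^2}.$$
These terms sum to less than $7/D$. The positive and negative parts of $\psi$ have the same mass, which is at least $1$. Normalizing them gives $\pi$ and $\pi'$, respectively.
\end{proof}

\end{document}
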